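# The Sampling Time of Synchronous Representations of Gibbs Fields.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younes proved that every Gibbs field on $n$ sites is a periodic synchronous field, so that it can be simulated by a chain which updates all sites at once. We ask how fast such a chain can be. We first show, for every field, that a full period of the chain cannot do essentially better than one sweep of the single-site heat bath, in the sense of the spectral gap. We then find the optimal exponent for a binary field drawn uniformly from the simplex. Time is the number of steps needed to come within a fixed total variation distance of the field, on average over a stationary initial condition. With probability tending to one, the fastest exact periodic representation, among all periods, needs $n^{2+o(1)}$ parallel steps, whereas the heat bath needs $O(n\log^2 n)$ single-site updates. Representations concentrated on the diagonal, as those of Younes are at strong coupling, need at least $n^{3-o(1)}$ steps.

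**Keywords.** Gibbs distributions, synchronous distributions, parallel simulation, systematic scan, mixing time.

**AMS Classification.** Primary: 60G60, 60J10, 65Y05. Secondary: 60K35, 65C05.

## 1 Introduction.

Let $S$ be a set of $n$ sites, $F$ a finite set of states, and $\Omega=F^S$. By a Gibbs field we mean a probability $\pi$ on $\Omega$ which charges every configuration. The usual way of simulating $\pi$ is the heat bath, which redraws one site at a time from its conditional law. With $n$ processors, one would rather redraw all sites at once and independently. Reversible chains which do so reach only a small class of fields ([Kozlov and Vasilyev 1980]). This led Younes to the $k$-periodic synchronous fields, for which the chain remembers $k-1$ configurations and reversibility is replaced by a cyclic symmetry ([Younes 1996], [Younes 1998]). By Theorem 4 of [Younes 1996], every Gibbs field is of this type, with $k=n$.

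That theorem contains no estimate of speed. Its proof ties consecutive configurations together by a strong coupling, so that the chain seldom moves. A field has many representations, however, and one may hope that a better one, perhaps of another period, makes good use of the processors. We determine how far such an improvement can go.

Our first result holds for all fields. If the heat bath needs $1/\gamma$ sweeps to relax, with $\gamma$ small, then every representation needs at least of order $1/\gamma$ full periods. The gain from $n$ processors is then at most of order $n/k$.

Our main result shows that for most fields there is a loss. Let $F=\{0,1\}$ and choose $\pi$ uniformly in the simplex. With probability tending to one, the sampling times are the following.

| Sampler | Sites redrawn per step | Number of steps |
|---|---|---|
| Heat bath | $1$ | $O(n\log^2 n)$ |
| Best periodic representation | $n$ | $n^{2+o(1)}$ |
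| Any representation concentrated on the diagonal | $n$ | at least $n^{3-o(1)}$ |

Thus the construction of Younes can be accelerated by a factor at least $n^{1-o(1)}$, and the best possible construction is still slower than a single processor by a factor at least $n^{1-o(1)}$. The upper bound in the second line takes most of the work. It uses a representation in which the remembered configurations are not copies of a single one, but share their sites along the paths of a sparse network.

All representations considered here are exact. We count steps, and ignore the cost of evaluating conditional probabilities. Times are measured at fixed precision and averaged over a stationary initial condition. The lower bounds therefore also hold for the worst initial condition, but we do not claim this for the upper bounds. A typical field in the simplex has no local structure, and for local potentials only our first result applies.

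We know of no earlier bounds on the speed of the best periodic representation. Systematic and random scans of a given measure are compared in [Gaitonde and Mossel 2024] and [Kwon 2026]. Here the scanned measure can itself be chosen, and only its marginal is prescribed. Moreover, the general comparison loses a factor $k^2$, which our upper bound cannot afford. We use two known inequalities on products of projections, from [Gao 2015] and [Anshu et al. 2016]. Our first result is a short combination of the former with the Efron–Stein inequality. Fast parallel samplers do exist outside the periodic framework. Examples are the local Metropolis algorithm of [Feng et al. 2017], and the irreversible automaton of [Dai Pra et al. 2015], which approximates the Ising model at very low temperature. Our lower bounds do not concern such chains.

Section 2 contains the definitions and the two theorems. The lower bounds are proved in Section 3. Section 4 deals with the heat bath, and Section 5 with the construction of the fast representation.

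## 2 Synchronous fields and their sampling time.

### 2.1 Definitions.

We take $S=\{1,\dots,n\}$. The components $x^1,\dots,x^k$ of an element of $\Omega^k$ are called *layers*. Following [Younes 1996], let $\mathcal D_k$ be the set of positive probabilities $\mu$ on $\Omega^k$ such that

(a) $\mu$ is invariant under rotation of the layers;

(b) the sites of a layer are conditionally independent given the other layers.

We call $\mu$ a *representation* of its one-layer marginal $\pi$, and $k$ its *period*. The diagonal $\{(x,\dots,x):x\in\Omega\}$ is denoted by $\partial\Omega$.

When $F=\{0,1\}$, we write $x\oplus s$ for $x$ flipped at site $s$. A function of several layers is *multi-affine* if it is affine in each of them, that is, if it is a combination of monomials containing at most one variable from each layer. A positive law on $\{0,1\}^S$ is a product exactly when its logarithm is affine. Hence (b) means that $\log\mu$ is multi-affine.

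Let $\nu$ be a probability on a finite product space, and let $P_j$ be the conditional expectation given all coordinates but the $j$-th. We set

$$\mathcal E_\nu(g)=\sum_j\|g-P_jg\|^2 .$$

Norms of functions are $L^2$ norms, and $\|\nu-\nu'\|$ is the total variation distance. The coordinates are the sites for $\pi$, and the layers for $\mu$. If each one-coordinate conditional law charges at most two points, then

$$\mathcal E_\nu(g)\le\sum_{\{y,y'\}}\min(\nu(y),\nu(y'))\,(g(y)-g(y'))^2\le 2\mathcal E_\nu(g),\tag{1}$$

where the sum is over pairs differing in one coordinate. For a product measure, $\operatorname{var}(g)\le\mathcal E_\nu(g)$ ([Efron and Stein 1981]). For the uniform measure on a binary cube, the characters diagonalize $\mathcal E_\nu$, and a character of degree $j$ has eigenvalue $j$.

### 2.2 The two samplers.

The *synchronous sampler* of $\mu$ starts from $Y(0)\in\Omega^k$ with law $\mu$. At time $t\ge1$ it redraws layer number $t$ modulo $k$ from its conditional law, which gives $Y(t)$. By (b), this is one simultaneous and independent update of all sites. The new layer is the output $X(t)$, and $X(0)$ is the $k$-th layer of $Y(0)$. Define

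$$d_\mu(t)=E\,\big\|P(X(t)\in\cdot\mid Y(0))-\pi\big\|,\qquad \tau_\varepsilon(\mu)=\min\{t:d_\mu(t)\le\varepsilon\}.$$

By (a), the Markov property and convexity, $d_\mu$ is nonincreasing. The definition makes sense for any rotation invariant $\mu$, positive or not.

The *heat bath* redraws one uniformly chosen site at each step. We define $d_\pi^{\rm seq}(t)$ and $\tau_\varepsilon^{\rm seq}(\pi)$ in the same way, conditioning on an initial configuration with law $\pi$.

**Lemma 1** *For rotation invariant probabilities $\mu,\mu'$ on $\Omega^k$, one has $|d_\mu(t)-d_{\mu'}(t)|\le(2t+3)\|\mu-\mu'\|$. The same bound holds for $d^{\rm seq}$.*

*Proof.* Put $\delta=\|\mu-\mu'\|$. The distance between the two conditional laws of a coordinate has $\mu$-mean at most $2\delta$. The two stationary chains can thus be coupled so as to agree up to time $t$, except with probability $(2t+1)\delta$. Now $d_\mu(t)$ is the distance between the law of $(Y(0),X(t))$ and the product of its marginals, and the two products differ by at most $2\delta$. □

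### 2.3 Results.

**Theorem 1** *Let $F$ be finite, and let $\mu\in\mathcal D_k$ represent $\pi$. For every function $f$ on $\Omega$ and every $m\ge0$,*

$$E\big(f(X(mk))-f(X(0))\big)^2\le4m\,\mathcal E_\pi(f).$$

Let $\gamma=\min_f\mathcal E_\pi(f)/\operatorname{var}_\pi(f)$. After $mn$ steps of the heat bath, all correlations are at most $e^{-m\gamma}$. After $mk$ steps of any synchronous sampler of $\pi$, the minimizing $f$ still has correlation at least $1-2m\gamma$. Bottlenecks also persist: if $\pi(A)=1/2$, then $d_\mu(mk)\ge\frac12-4m\,\mathcal E_\pi(\mathbf 1_A)$.

From now on, $c$ and $C$ denote positive absolute constants, whose values may change.

**Theorem 2** *Let $F=\{0,1\}$, fix $0<\varepsilon\le1/2$, and let $\pi$ be uniformly distributed on the simplex of probabilities on $\Omega$. With probability tending to one as $n\to\infty$, the following statements hold.*

*(i) The heat bath satisfies $\tau^{\rm seq}_\varepsilon(\pi)\le Cn\log^2n$.*

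*(ii) Every representation $\mu$ of $\pi$, of any period, satisfies*

$$\tau_\varepsilon(\mu)\ge\frac{c\,n^2}{\log n\,\log\log n}.$$

*(iii) Some representation $\mu$ of $\pi$, of period at most $ne^{C\sqrt{\log n}}$, satisfies*

$$\tau_\varepsilon(\mu)\le n^2e^{C\sqrt{\log n}}.$$

*(iv) Every representation $\mu$ of $\pi$ with $\mu(\partial\Omega)\ge7/8$ satisfies*

$$\tau_\varepsilon(\mu)\ge\frac{c\,n^3}{\log^2 n\,\log\log n}.$$

**Remark.** Statement (iv) applies to the representations built in Theorem 4 of [Younes 1996] for all large values of the coupling $\alpha$, by Lemma 2 of that paper. Statement (iii) concerns the output $X(t)$. The whole chain $Y(t)$ which we construct retains some auxiliary information for much longer.

To prove Theorem 2, we write $\pi=w/Z$, where the $w(x)$ are independent exponential variables with mean one and $Z=\sum_xw(x)$. We always assume that $n$ is large. With probability tending to one,

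$$|2^{-n}Z-1|\le1/n,\qquad\max_xw(x)\le n,\tag{2}$$

and we work on this event.

## 3 Lower bounds.

### 3.1 Proof of Theorem 1.

The next lemma is a form of the inequality of [Gao 2015]. We include its short proof.

**Lemma 2** *For every function $g$ on $\Omega^k$, one has $E\big(g(Y(mk))-g(Y(0))\big)^2\le4m\,\mathcal E_\mu(g)$.*

*Proof.* Write $(P_1\cdots P_k)^m=\Pi_N\cdots\Pi_1$, where each $P_j$ occurs $m$ times among the $\Pi_i$. Put $g_0=g$ and $g_i=\Pi_ig_{i-1}$. The left-hand side equals $2D$, with $D=\langle g,g-g_N\rangle$. By Pythagoras' theorem,

$$\sum_i\|(I-\Pi_i)g_{i-1}\|^2=\|g\|^2-\|g_N\|^2=2D-\|g-g_N\|^2\le2D.$$

Therefore

$$D=\sum_i\langle(I-\Pi_i)g,(I-\Pi_i)g_{i-1}\rangle\le\sqrt{m\,\mathcal E_\mu(g)}\,\sqrt{2D},$$

which gives $D\le2m\,\mathcal E_\mu(g)$. □

Take $g=f(x^k)$. By (b), the Efron–Stein inequality applies conditionally on $x^1,\dots,x^{k-1}$, and yields

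$$\mathcal E_\mu(g)\le\sum_sE\operatorname{var}\big(f(x^k)\mid x^1,\dots,x^{k-1},\ x^k_{S\setminus\{s\}}\big).$$

Removing $x^1,\dots,x^{k-1}$ from the conditioning can only increase each term. The sum then becomes $\mathcal E_\pi(f)$, and Theorem 1 follows. □

### 3.2 Proof of Theorem 2, (ii) and (iv).

A typical field presents two obstacles: the period must be long, and very few sites of a layer can be undetermined by the other layers. The first is a parameter count, of the kind familiar for Boltzmann machines (see [Montúfar and Ay 2011]).

**Lemma 3** *Almost surely, every representation of $\pi$ has period $k\ge n/\log_2(n+1)$.*

*Proof.* Multi-affine functions modulo constants form a space of dimension $(n+1)^k-1$. The fields of period $k$ lie in a smooth image of this space, which is a null set if $(n+1)^k<2^n$. □

**Lemma 4** *With probability tending to one, every decomposition $\pi=\sum_i\lambda_iQ_i$ as a mixture of product measures satisfies*

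$$\sum_i\lambda_i\sum_s\operatorname{var}_{Q_i}(x_s)\le V_n:=3\log_2\log_2n.$$

The proof is given in Section 3.3. By (b), the lemma implies that every representation satisfies

$$\sum_sE\operatorname{var}(x^k_s\mid x^1,\dots,x^{k-1})\le V_n.\tag{3}$$

Also, by (2), every Hamming ball of radius $n/4$ has $\pi$-mass at most $2ne^{-n/8}<1/8$. So $d_\mu(t)>1/2$ whenever $X(t)$ lies within distance $n/4$ of $X(0)$ with probability at least $5/8$.

Apply Lemma 2 to the functions $x^k_s$ and sum over $s$. The mean distance from $X(0)$ to $X(mk)$ is at most $4mV_n$. By Markov's inequality, $d_\mu(mk)>1/2$ for $m=\lfloor n/(128V_n)\rfloor$. With Lemma 3, this proves (ii).

For (iv), use $g_s=\frac1k\sum_jx^j_s$. By (a) and (3), $\sum_s\mathcal E_\mu(g_s)\le V_n/k$. For $m=\lfloor kn/(128V_n)\rfloor$, the sum

$$\sum_s\big(g_s(Y(mk))-g_s(Y(0))\big)^2$$

is thus at most $n/4$ with probability at least $7/8$. With probability at least $3/4$, both $Y(0)$ and $Y(mk)$ lie in $\partial\Omega$, and then this sum is the distance from $X(0)$ to $X(mk)$. Hence $\tau_\varepsilon(\mu)\ge ck^2n/V_n$, and Lemma 3 gives (iv). □

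### 3.3 Proof of Lemma 4.

A Bernoulli law with parameter $p$ is a mixture of a point mass and a fair coin. The coin has weight $2\min(p,1-p)\ge2p(1-p)$. Any decomposition therefore presents $\pi$ as the law of a uniform point in a random subcube $U$, and the quantity to be bounded is at most $\frac12E\dim U$.

Let $j\ge j_0=\lceil4\log_2\log_2n\rceil$ and $L_j=\{x:w(x)\le2^{-j/2}\}$. Call a subcube of dimension $j$ *exceptional* if it has fewer than $2^{j/2}/8$ points in $L_j$. Let $B_j$ be the union of these subcubes.

When $\dim U\ge j$, split $U$ into subcubes of dimension $j$. A uniform point of an exceptional piece lies in $B_j$. A uniform point of any other piece lies in $L_j$ with probability at least $2^{-j/2}/8$. Hence

$$P(\dim U\ge j)\le\pi(B_j)+8\cdot2^{j/2}\pi(L_j).\tag{4}$$

The right-hand side does not depend on the decomposition.

We now average over $w$. Fix $x$ and a subcube of dimension $j$ through $x$. The number of its other points in $L_j$ is binomial, independent of $w(x)$, and has mean at least $2^{j/2}/4$. By Chernoff's bound,

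$$2^{-n}E\,w(B_j)\le n^j\exp(-2^{j/2}/32).$$

Clearly $2^{-n}E\,w(L_j)\le2^{-j}$. Since $2^{j_0/2}\ge(\log_2n)^2$, the sum over $j\ge j_0$ of the right-hand sides of (4) tends to zero in probability. When this sum is at most one, every decomposition has $E\dim U\le j_0\le2V_n$. □

## 4 The sequential sampler.

### 4.1 From singular values to total variation.

A spectral gap alone would lose a factor $n$ in both our upper bounds. As in the comparison method of [Diaconis and Saloff-Coste 1993], we control more of the spectrum.

**Lemma 5** *Let $T$ be the transition operator of a stationary finite Markov chain $(Y_m)$, and let $\phi$ map its state space into $\Omega=\{0,1\}^S$. Let $W\ge2$ and $M>0$. Suppose that for each $j=1,\dots,n$ the inequality*

$$\|Tg\|^2\le e^{-j/M}\|g\|^2$$

*holds on a subspace of codimension at most $1+W+\dots+W^{j-1}$. Then, for $m\ge M\log(nW)$,*

$$E\,\big\|P(\phi(Y_m)\in\cdot\mid Y_0)-P(\phi(Y_m)\in\cdot)\big\|\le n^{-1/2}.$$

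*Proof.* Let $\chi^2$ be the mean chi-square divergence between these two laws, and let $s_i$ denote singular values in decreasing order. The normalized indicators $e_x$ of the non-null events $\{\phi=x\}$ are orthonormal. The inequalities of Ky Fan and Horn ([Horn and Johnson 1991], Chapter 3) give

$$1+\chi^2=\sum_x\|T^me_x\|^2\le\sum_{i\le2^n}s_i(T^m)^2\le\sum_{i\le2^n}s_i(T)^{2m}.$$

We have $s_1(T)=1$. By the min-max principle, $s_i(T)^2\le e^{-j/M}$ for $i>1+\dots+W^{j-1}$. Thus $\chi^2\le\sum_{j=1}^nW^je^{-jm/M}\le2/n$. The mean total variation distance is at most $\frac12\sqrt{\chi^2}$. □

### 4.2 Proof of Theorem 2, (i).

Let $w'=\min(w,5\log n)$, and let $\pi'$ be the probability proportional to $w'$. Since $E(w(x)-w'(x))=n^{-5}$, we have $\|\pi-\pi'\|\le n^{-4}$ with probability tending to one. By Lemma 1, it suffices to prove that $d_{\pi'}^{\rm seq}(t)\le n^{-1/2}$ for some $t\le Cn\log^2n$.

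Let $G_0=\{w\ge2^{-30}\}$. A given point has at least $n/10$ neighbours outside $G_0$ with probability at most $2^n2^{-3n}$, so we may assume that no point does. For a function $f$, let $\tilde f(x)$ be its average over the neighbours of $x$ in $G_0$. Writing $x\sim y$ for neighbours, set

$$\mathcal Q=\sum_{x\sim y}\min(w'(x),w'(y))(f(x)-f(y))^2,\qquad v(x)=\sum_{y\sim x,\ y\in G_0}(f(y)-\tilde f(x))^2.$$

If $x\oplus s$ and $x\oplus t$ are in $G_0$, then for at least $n/2$ sites $r$ the path

$$x\oplus s,\quad x\oplus s\oplus r,\quad x\oplus r,\quad x\oplus r\oplus t,\quad x\oplus t$$

lies in $G_0$. Express $v(x)$ through the differences $f(x\oplus s)-f(x\oplus t)$, and average over these paths. This gives

$$v(x)\le\frac Cn\sum_{y\sim x,\ y\in G_0}\ \sum_{z\sim y,\ z\in G_0}(f(y)-f(z))^2,\qquad\text{so}\qquad\sum_xv(x)\le C\mathcal Q.$$

If $x\sim y$, at least $n/2$ sites $s$ have both $x\oplus s$ and $y\oplus s$ in $G_0$. Averaging over these sites,

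$$(\tilde f(x)-\tilde f(y))^2\le\frac Cn\Big[v(x)+v(y)+\sum_{s:\ x\oplus s,\,y\oplus s\in G_0}(f(x\oplus s)-f(y\oplus s))^2\Big].$$

Hence $\sum_{x\sim y}(\tilde f(x)-\tilde f(y))^2\le C\mathcal Q$. Finally, Jensen's inequality gives

$$\sum_xw'(x)(f(x)-\tilde f(x))^2\le\frac{C\log n}n\,\mathcal Q.$$

Let $j\le n$, and suppose that $\tilde f$ is orthogonal, for the uniform measure, to all characters of degree less than $j$. This is at most $1+n+\dots+n^{j-1}$ linear conditions on $f$. Then $\sum_x\tilde f(x)^2\le C\mathcal Q/j$, and by (1),

$$\|f\|^2_{L^2(\pi')}\le\frac{C\log n}j\,\mathcal E_{\pi'}(f).$$

The heat bath operator $T$ of $\pi'$ satisfies $0\le T\le I$, so $\|Tf\|^2\le\|f\|^2-\mathcal E_{\pi'}(f)/n$. Lemma 5 applies with $W=n$ and $M=Cn\log n$. □

## 5 A fast representation.

A multi-affine energy cannot involve two sites of one layer in the same monomial. Younes gets round this by making the layers nearly equal and reading one site from each, and (iv) shows the price of this agreement. We keep the idea of reading a configuration from other layers, but each bit of the main construction will be copied only $n^{o(1)}$ times.

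We first build a measure which has zeros and hidden variables, is not rotation invariant, and has only approximately the right marginals. These defects are removed in Section 5.3.

Set

$$\ell=\lceil\sqrt{\log_2n}\,\rceil,\qquad b=2^\ell,\qquad\kappa=b^5.$$

Then $n\le b^\ell\le nb^2$, and every power of $\log n$ is $o(b)$. We write $A\lesssim B$ if $A\le b^CB$, and $A\asymp B$ if also $B\lesssim A$. We need a representation with $k\lesssim n$ and $\tau_\varepsilon\lesssim n^2$.

### 5.1 A regular part of the field.

Let $S_0$ consist of $n_0=\lceil2\log_2n\rceil$ sites, and let $S_1=S\setminus S_0$. Write $x=(\sigma,u)$, with $\sigma\in\{0,1\}^{S_1}$ and $u\in\{0,1\}^{S_0}$. Put $N=2^{n_0}\ge n^2$.

**Lemma 6** *With probability tending to one, there is a set $G\subset\Omega$ on which $b^{-3}\le w\le b$, and all of whose sections $G_\sigma=\{u:(\sigma,u)\in G\}$ have the following properties. Both $|G_\sigma|$ and $w_\sigma=\sum_{u\in G_\sigma}w(\sigma,u)$ are at least $(1-1/b)N$. For every $f$ with zero sum on $G_\sigma$,*

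$$\sum_{u\in G_\sigma}f(u)^2\le32n_0\sum_{u\sim u'\text{ in }G_\sigma}(f(u)-f(u'))^2.\tag{5}$$

*Proof.* For given $\sigma$, let $B$ be the set of $u$ with $w(\sigma,u)\notin[b^{-3},b]$. By Hoeffding's inequality, $|B|\le3b^{-3}N$ and the weight outside $B$ is at least $(1-b^{-2})N$, except with probability $2\exp(-cn^2b^{-6})$. We may assume this for all $\sigma$.

We now prune, as is done for faulty networks in [Bagchi et al. 2006]. Let $e(D)$ be the number of edges leaving $D\subset\{0,1\}^{S_0}$. Choose $D\supset B$ of maximal size subject to

$$|D|\le3N/4,\qquad e(D)\le n_0|B|+|D|/4.$$

The set $B$ itself qualifies. The Efron–Stein inequality gives $e(D)\ge2|D|(1-|D|/N)\ge|D|/2$, so $|D|\le4n_0|B|$. Let $G_\sigma$ be the complement of $D$. The points of $D\setminus B$ have total weight at most $12n_0b^{-2}N$, and the two lower bounds follow.

Let $A\subset G_\sigma$ with $0<|A|\le|G_\sigma|/2$. By maximality, $e(D\cup A)>e(D)+|A|/4$. So at least $|A|/4$ edges join $A$ to $G_\sigma\setminus A$. By Cheeger's inequality, a graph with edge expansion $h$ and degrees at most $n_0$ has Laplacian gap at least $h^2/(2n_0)$ ([Mohar 1989]). This is (5). □

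Define the probability $\pi_0(\sigma,u)=2^{-|S_1|}\mathbf 1_G(\sigma,u)\,w(\sigma,u)/w_\sigma$, under which $\sigma$ is exactly uniform. By (2),

$$\pi_0\le(1+3/b)\pi,\qquad\pi_0\le2b\,2^{-n},\qquad2^{-n}\mathbf 1_G\le2b^3\pi.\tag{6}$$

### 5.2 An array of configurations.

**The network.** We use a butterfly network. Identify $S$ with a subset of the group of addresses $\mathbb A=(\mathbb Z/2)^{\ell^2}$. Cut each address into $\ell$ blocks of $\ell$ bits, numbered modulo $\ell$. Let $s[i]$ be the address $s$ with all blocks but the $i$-th set to zero.

The *cells* are the pairs $(i,v)$ with $0\le i<2\ell$ and $v\in\mathbb A$. There are $R=2\ell b^\ell$ of them. A *link* of level $i$ joins $(i-1,v)$ to $(i,v')$ whenever $v$ and $v'$ agree outside block $i$. Each cell has at most $2b$ links. For $v\in\mathbb A$ and $s\in S_1$, the path

$$(i,\ v+s[1]+\dots+s[i]),\qquad0\le i<2\ell,$$

is called a *wire* with label $s$. Exactly one wire of each label passes through each cell. A link thus lies on at most $n$ wires, whose labels are distinct and are called the labels of the link. There are at most $n^3$ wires in all.

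From a cell $p=(i,v)$, follow the wire with label $s$ for $\ell$ steps, forwards if $i<\ell$ and backwards otherwise. One arrives at

$$p(s)=(i\pm\ell,\ v+s).\tag{7}$$

For fixed $p$, these cells are all distinct.

**The shared sites.** Give each wire $\omega$ a fair bit $a_\omega$. Give each link $e$ a variable $\eta_e$, equal to each label of $e$ with probability $\theta=1/(4\ell n)$, and to $\emptyset$ otherwise. All these variables are independent. We say that $e$ carries the *defect* $s$ if $\eta_e=s$, and is *vacant* if $\eta_e=\emptyset$. All the links of a given wire are vacant with probability at least $1/2$.

If $\omega$ is the wire with label $s$ through $p$, let $\sigma^p_s$ be $a_\omega$ plus, modulo 2, the number of links of $\omega$ before $p$ which carry the defect $s$. From now on $\sigma$ denotes the whole family $(\sigma^p)$, and $\rho$ its law. The coordinates of $\rho$ are the bits $\sigma^p_s$.

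The map $(a,\eta)\mapsto\sigma$ is a bijection onto the set of families in which the two ends of each link differ at no more than one of its labels. Each $\sigma^p$ is uniform and independent of $\eta$.

**The contents of a cell.** Given $\sigma$, draw independently in each cell a triple $y_p=(u_p,z_p,c_p)$ as follows.

1. Draw $u_p$ from $\pi_0(\cdot\mid\sigma^p)$. The *leader* of the cell is the layer $x^{p,0}=(\sigma^p,u_p)$.

2. The *targets* of $p$ are the sites of $S_0$ and the defects carried by the links at $p$. Independently of $u_p$, choose uniformly a target and an integer $j\in\{0,\dots,\ell^2\}$, and replace the last $j$ bits of the target by fair bits. The result is the *pointer* $z_p\in\mathbb A$.

3. If $z_p\in S$ and $x^{p,0}\oplus z_p\in G$, the *counter* $c_p$ takes each of the values $1,\dots,\kappa$ with probability $b^{-10}$, and is $0$ otherwise. In all other cases $c_p=0$.

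The cell also has $\kappa$ *followers*. These are the layers $x^{p,j}=x^{p,0}\oplus z_p$ for $1\le j\le c_p$, and $x^{p,j}=x^{p,0}$ for $c_p<j\le\kappa$.

A cell has at most $n_0+2b$ targets, so the law $\lambda_p(\cdot\mid\sigma)$ of its pointer satisfies

$$\lambda_p(z\mid\sigma)\gtrsim1\ \text{ if $z$ is a target},\qquad\lambda_p(z\mid\sigma)\gtrsim1/n\ \text{ for all }z.\tag{8}$$

The *array* consists of the $K=R(\kappa+1)$ layers $x^{p,j}$ and of the $R\ell^2$ bits of the pointers, which we call *hidden*. Each layer and each hidden bit counts as one coordinate. The array determines $(\sigma,y)$, and we denote its law by $\nu$. Given the other coordinates, a layer of cell $p$ is determined outside the site $z_p$. So (1) applies to $\nu$.

Call a law on layers and hidden bits *admissible* if it is a limit of positive laws whose logarithms are multi-affine in the layers, with coefficients depending arbitrarily on the hidden bits.

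**Proposition 1** *The law $\nu$ has the following properties.*

*(a) It is admissible.*

*(b) The law of each layer is at most $(1+7/b)\pi$.*

*(c) There is an integer $m\lesssim n$ for which the following holds. Start from $\nu$ and perform $m$ sweeps, each redrawing all coordinates in the same arbitrary order. Then the law of any layer given the initial array is at mean distance at most $n^{-1/2}$ from its law under $\nu$.*

This is proved in Section 5.4. We first deduce the theorem.

### 5.3 Proof of Theorem 2, (iii).

Admissibility is preserved by limits and by two operations. The first is to multiply by $e^H$ and normalize, where $H$ agrees with a multi-affine function on the support. The second is to condition on $\{H=0\}$, when such an $H$ is nonnegative on the support and vanishes somewhere on it. Indeed, this is the limit of multiplication by $e^{-tH}$ as $t\to\infty$. The closure of $\mathcal D_k$ is stable under the same operations if the multi-affine functions are rotation invariant.

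**Placing the array on a circle.** Let $r$ be the least integer such that

$$k:=r^2+1\ge K+R\ell^2+n+2+2r.$$

Then $k\lesssim n$ and $(k-K)/k\le C\ell^2b^{-5}$. In $\mathbb Z/k$, the *clock* positions are the elements of

$$A_1=\{1,\dots,r\}\qquad\text{and}\qquad A_0=\{r+1,2r+1,\dots,r^2+1\}.$$

These sets are disjoint, and $A_0-A_1$ contains every nonzero residue. Among the other positions, choose $K$ *working* positions, one position for each hidden bit, and two *flag* positions. At least $n$ positions remain, which we call *blank*. All positions but the working ones are *auxiliary*.

Each auxiliary position holds one bit. This is $1$ on $A_1$ and $0$ on $A_0$ and on the blank positions. On the other positions it is the corresponding hidden bit, or a flag common to the two flag positions.

Let $G^*=\{x:x_1=0,\ x\in G,\ x\oplus1\in G\}$, so that $|G^*|\ge2^{n-2}$. Let $\delta=9/b$. For a positive probability $\zeta$ on $\Omega$, define $\mu_\zeta$ on $\Omega^k$ in three steps.

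1. With probability $1-\delta$, set the flag to $0$ and draw the working layers and hidden bits from $\nu$. Otherwise set the flag to $1$, the hidden bits to $0$, and all working layers equal to one sample from $\zeta$.

2. Draw $x^*$ uniformly in $G^*$. At each auxiliary position, put $x^*$ with its first site replaced by the bit of that position.

3. Apply a uniformly chosen rotation.

By (6), the law of an auxiliary layer is at most $8b^3\pi$. By Proposition 1(b), the marginal of $\mu_\zeta$ is therefore $\pi_1+\beta\zeta$, where $\beta=\delta K/k$, the measure $\pi_1$ does not depend on $\zeta$, and

$$\pi_1\le\big[(1-\delta)(1+7/b)+1/b\big]\pi<\pi.$$

So $\zeta_0=(\pi-\pi_1)/\beta$ is a positive probability, and $\mu_{\zeta_0}$ has marginal exactly $\pi$.

**The measure $\mu_\zeta$ is in the closure of $\mathcal D_k$.** Let $\chi$ be the product, over the clock layers, of the indicators that the first site holds the prescribed bit. It is multi-affine, as are its rotations $\chi_i$, $i\in\mathbb Z/k$. Two different rotations prescribe opposite bits at two positions at least, because both $A_0-A_1$ and $A_1-A_0$ contain all nonzero residues. Hence $1-\sum_i\chi_i\ge0$, and we may condition the uniform law on the vanishing of this function.

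On the resulting set, $\chi_i$ does not change if any one of its factors is omitted. Let $H$ be multi-affine, with each monomial involving at most one clock layer. It follows that the sum of the rotations of $\chi H$ agrees, on this set, with a rotation invariant multi-affine function. It is thus enough to obtain the unrotated measure from the uniform law on $\{\chi=1\}$ by means of such functions $H$.

First impose that each auxiliary layer agrees outside site $1$ with a fixed blank layer, that the blank bits vanish, and that the two flags agree. Next impose $x^*\in G^*$, reading the sites of $x^*$ from distinct blank layers.

The law $\nu'$ of the working layers and hidden bits when the flag is $1$ is admissible. To see this, impose that the layers are equal and the hidden bits vanish, then multiply by $\zeta$, reading its $n$ arguments from distinct layers as in [Younes 1996]. Let $\nu_j\to\nu$ and $\nu'_j\to\nu'$ be positive laws with multi-affine logarithms. Multiply by $e^H$, where

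$$H=\mathbf 1_{\{\text{flag}=0\}}\log((1-\delta)\nu_j)+\mathbf 1_{\{\text{flag}=1\}}\log(\delta\nu_j'),$$

and let $j\to\infty$. This yields $\mu_\zeta$.

The same reading of $\log(\zeta/\zeta_0)$ shows that $\mu_\zeta=e^{H_\zeta}\mu_{\zeta_0}$, where $H_\zeta$ is multi-affine, rotation invariant and continuous in $\zeta$.

**Positivity with an exact marginal.** Take $\mu^j\in\mathcal D_k$ converging to $\mu_{\zeta_0}$. Let $\mu^j_\zeta\in\mathcal D_k$ be proportional to $e^{H_\zeta}\mu^j$, and let $\pi^j_\zeta$ be its marginal. On a small closed ball about $\zeta_0$ in the simplex, $\mu^j_\zeta\to\mu_\zeta$ uniformly. The continuous maps

$$\zeta\mapsto\zeta-\beta^{-1}(\pi^j_\zeta-\pi)$$

therefore converge uniformly to the constant $\zeta_0$. For large $j$ they send the ball into itself, and Brouwer's theorem gives a $\zeta$ with $\pi^j_\zeta=\pi$. Since the ball is arbitrarily small, $\pi$ has representations in $\mathcal D_k$ arbitrarily close to $\mu_{\zeta_0}$.

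**Speed.** In the support of $\mu_{\zeta_0}$, a change of one layer cannot alter the rotation, the flag or $x^*$. Given these, and when the flag is $0$, each period of the sampler performs one sweep of $\nu$ in a fixed order. The output $X(mk)$ is a working layer with probability $K/k$. With $m$ as in Proposition 1(c), we obtain

$$d_{\mu_{\zeta_0}}(mk)\le\delta+\frac{k-K}k+\frac7b+n^{-1/2}.$$

This is less than $\varepsilon/2$ for large $n$. By Lemma 1, a representation $\mu$ close enough to $\mu_{\zeta_0}$ has $\tau_\varepsilon(\mu)\le mk\lesssim n^2$. □

### 5.4 Proof of Proposition 1.

**(a)** Start from the uniform law, and condition on the vanishing of

$$\sum_p\sum_{j=1}^\kappa\sum_{s\in S}\mathbf 1_{\{z_p\ne s\}}\mathbf 1_{\{x_s^{p,j}\ne x_s^{p,0}\}}.$$

The layers of cell $p$ now agree outside $z_p$.

Call a polynomial in the variables $x^{p,j}_s$, with coefficients depending on the pointers, *readable* if it has degree at most $\kappa$ in the variables of each cell. On the present support, a readable polynomial agrees with a multi-affine function. Indeed, fix the pointers and a monomial without repeated variables. In cell $p$, its variables at site $z_p$ lie in distinct layers. Each of its other variables can be moved to a layer of the cell which is not yet used.

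We next exclude two kinds of events: that the leaders at the ends of a link differ at two given labels of the link, and that follower $j+1$ differs from its leader at $z_p$ while follower $j$ does not. Their indicators have degree at most three in each cell. On the remaining set, $\sigma$, $\eta$ and the counters are well defined.

On this set, for a link $e$ from $p$ to $q$ with label $s$, we have

$$\mathbf 1_{\{\eta_e=s\}}=\mathbf 1_{\{\sigma_s^p\ne\sigma_s^q\}},\qquad\mathbf 1_{\{\eta_e=\emptyset\}}=1-\sum_s\mathbf 1_{\{\eta_e=s\}}.$$

Any function of $\eta_e$ thus has degree at most one in each of the two cells. Any function of the whole family $\eta$ then has degree at most $2b$ in each cell.

By (7), $\sigma^p$ is a function of $\eta$ and of the bits $\sigma_s^{p(s)}$, which lie in distinct cells. The configuration $u_p$ consists of $n_0$ variables, and the event $\{c_p=0\}$ depends on two. Since $2b+n_0+2\le\kappa$, every function of

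$$(\eta,\ \sigma^p,\ u_p,\ z_p,\ \mathbf 1_{\{c_p=0\}})$$

is readable. Each factor of

$$\nu(\sigma,y)=\rho(\sigma)\prod_p\nu(y_p\mid\sigma)\tag{9}$$

is such a function, because all positive values of a counter are equally likely. Conditioning away the zeros of these factors, and then multiplying by the factors, we obtain $\nu$.

**(b)** A leader has law $\pi_0$ and is independent of its pointer, since the law of the pointer depends only on $\eta$. Given both, the counter is positive with probability at most $b^{-5}$. Followers always lie in $G$. The law of a follower is therefore at most

$$\pi_0+b^{-5}(\max\pi_0)\mathbf 1_G\le(1+7/b)\pi,$$

by (6).

**(c)** We need the following estimate, which is proved in Section 5.5. It says that the wire bits relax in about $n$ sweeps, and everything else in $n^{o(1)}$ sweeps. Let $\mathcal E_0$ be the form associated with the uniform law of $a=(a_\omega)$.

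**Proposition 2** *For every function $g$ of the array, with $\hat g=E(g\mid a)$,*

$$\|g-\hat g\|^2+\frac1n\,\mathcal E_0(\hat g)\lesssim\mathcal E_\nu(g).$$

We also use the detectability lemma, in the form of [Anshu et al. 2016], Lemma 2. If each of the orthogonal projections $P_j$ commutes with all but $\Delta$ of the others, and $T$ is their product in any order, then

$$\sum_j\|(I-P_j)Tg\|^2\le\Delta^2\big(\|g\|^2-\|Tg\|^2\big).\tag{10}$$

The law $\rho$ is proportional to a product over links. By (9), $\nu$ is then a product of nonnegative factors, including the constraints which define its support, each involving only one cell and its neighbours. Two coordinates whose cells are at distance more than two are thus conditionally independent given the others, and their projections commute. So (10) holds for the sweep operator $T$ with $\Delta\lesssim1$.

Let $j\le n$, and suppose that $Tg$ is orthogonal to all characters of $a$ of degree less than $j$. Proposition 2, applied to $Tg$, and (10) give

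$$\|Tg\|^2\lesssim\frac nj\,\mathcal E_\nu(Tg)\lesssim\frac nj\big(\|g\|^2-\|Tg\|^2\big).$$

Hence $\|Tg\|^2\le e^{-j/M}\|g\|^2$, with $M\lesssim n$ independent of $j$ and of the order. Lemma 5, with $W=n^3$, proves (c). □

### 5.5 Proof of Proposition 2.

Put $\bar g=E(g\mid\sigma)$. The proposition follows from the next two lemmas, the second being applied to $\bar g$.

**Lemma 7** *One has $\|g-\bar g\|^2+\mathcal E_\rho(\bar g)\lesssim\mathcal E_\nu(g)$.*

**Lemma 8** *If $g$ depends only on $\sigma$, then $\|g-\hat g\|^2+\frac1n\mathcal E_0(\hat g)\lesssim\mathcal E_\rho(g)$.*

In both proofs we use (1), and we bound differences along paths by the Cauchy–Schwarz inequality.

*Proof of Lemma 7.* **One cell.** Fix $\sigma$ and all $y_q$ with $q\ne p$, and consider $g$ as a function of $y_p=(u,z,c)$. Write $\lambda=\lambda_p(\cdot\mid\sigma)$. Every possible triple has probability $\asymp\lambda(z)/N$. Each of the following moves changes one coordinate of the array and preserves $\sigma$:

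- a change of $c$ by one;
- a flip of one bit of $z$, when $c=0$;
- the move from $(u,s,0)$ to $(u\oplus s,s,\kappa)$ with $s\in S_0$, which changes only the leader.

Let $\mathcal Q$ be the sum in (1) for the law of $y_p$, restricted to these moves. We show that the variance of $g$ is $\lesssim\mathcal Q$. Lowering the counter step by step gives

$$E\big(g(u,z,c)-g(u,z,0)\big)^2\lesssim\mathcal Q.$$

The law $\lambda$ is a mixture of uniform laws $U$ on subcubes, each with weight $\gtrsim1$. For each of them, $\operatorname{var}_U(f)\le\mathcal E_U(f)\lesssim\mathcal E_\lambda(f)$. If $U'$ is uniform on one half of the subcube of $U$, then $(U'f-Uf)^2\le\operatorname{var}_U(f)$. Every subcube of the mixture is obtained from $\mathbb A$ by at most $\ell^2$ halvings within the mixture. So $\operatorname{var}_\lambda(f)\lesssim\mathcal E_\lambda(f)$. With $h(u)=\sum_z\lambda(z)g(u,z,0)$, this gives

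$$\frac1N\sum_{u\in G_{\sigma^p}}\sum_z\lambda(z)\big(g(u,z,0)-h(u)\big)^2\lesssim\mathcal Q.\tag{11}$$

Let $s\in S_0$, so that $\lambda(s)\gtrsim1$. If $u$ and $u\oplus s$ are in $G_{\sigma^p}$, one passes from $(u,s,0)$ to $(u\oplus s,s,0)$ by flipping the leader and then lowering the counter. Together with (11), this gives

$$\frac1N\sum_{u\sim u'\text{ in }G_{\sigma^p}}(h(u)-h(u'))^2\lesssim\mathcal Q.$$

By (5), the variance of $h$ is $\lesssim\mathcal Q$, and hence so is that of $g$.

Let $\operatorname{var}_p$ denote the conditional variance just estimated. Different cells use different moves, and the $y_p$ are independent given $\sigma$. Therefore

$$\|g-\bar g\|^2\le\sum_pE\operatorname{var}_p(g)\lesssim\mathcal E_\nu(g).$$

Let $g_p$ be obtained by averaging $g$, given $\sigma$, over the triples of $p$ and of its neighbours. In the same way,

$$\sum_p\|g-g_p\|^2\le(2b+1)\sum_qE\operatorname{var}_q(g)\lesssim\mathcal E_\nu(g).\tag{12}$$

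**Changing a shared site.** Let $\sigma$ and $\sigma'$ be in the support of $\rho$ and differ only in the bit $\sigma^p_s$. Put $\rho_*=\min(\rho(\sigma),\rho(\sigma'))$. We claim that

$$\rho_*\lesssim\rho(\sigma)\,\lambda_p(s\mid\sigma).\tag{13}$$

If $s$ is a target of $p$ under $\sigma$, this follows from the first part of (8). Otherwise the flip creates a defect on one or two vacant links, so $\rho(\sigma')\le2\theta\rho(\sigma)\le\rho(\sigma)/n$. The second part of (8) then applies.

The conditional laws of $y$ given $\sigma$ and given $\sigma'$ differ only at $p$ and at its one or two neighbours on the wire with label $s$. Define a product law $\xi$ for $y$ which agrees with both of them in all other cells. In each cell $q$ among these two or three, take $c_q=0$ and take $u_q$ uniform on $G_{\sigma^q}\cap G_{\sigma'^q}$, a set of size at least $N/2$. Take $z_p=s$, and let the pointers of the neighbours be a fixed site of $S_0$. By (8) and (13),

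$$\rho_*\,\xi(y)\lesssim\nu(\sigma,y)\,\mathbf 1_{\{z_p=s\}},\tag{14}$$

and by symmetry the same bound holds with $\sigma'$.

The $\xi$-mean of $g_p(\sigma,\cdot)$ is $\bar g(\sigma)$, and similarly for $\sigma'$. Hence

$$(\bar g(\sigma)-\bar g(\sigma'))^2\le3\sum_y\xi(y)\Big[(g-g_p)^2(\sigma,y)+(g-g_p)^2(\sigma',y)+\big(g(\sigma,y)-g(\sigma',y)\big)^2\Big].$$

Multiply by $\rho_*$ and sum over $\sigma$, $p$ and $s$. For fixed $p$ the events $\{z_p=s\}$ are disjoint, so by (14) and (12) the first two terms contribute $\lesssim\mathcal E_\nu(g)$.

For the third term, go from $(\sigma,y)$ to $(\sigma',y)$ by flipping the leader of $p$ at $s$, which sets its counter to $\kappa$, and then lowering the counter to $0$. By (14), every array on this path has probability $\gtrsim\rho_*\xi(y)$. The path has $\kappa+1$ steps, and any one of them determines $(\sigma,p,s,y)$. So this term also contributes $\lesssim\mathcal E_\nu(g)$. □

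*Proof of Lemma 8.* A defect can be removed by pushing it to the end of its wire, provided that the links ahead of it are vacant. The argument is in the spirit of the constrained Poincaré inequalities of [Martinelli and Toninelli 2019]. We view $g$ as a function of the independent variables $(a,\eta)$.

**The defects.** Let $g_i$ be the conditional expectation of $g$ given $a$ and the variables $\eta_e$ of levels at most $i$. Put $r_i=\|g-g_i\|^2$, so that $r_{2\ell-1}=0$ and $r_0=\|g-\hat g\|^2$.

Fix $i\ge1$ and order the links of level $i$. Let $E_e$ be the average over $\eta_e$, and set $\Delta_e=(I-E_e)\prod_{e'>e}E_{e'}$. These are mutually orthogonal projections, and $g_i-g_{i-1}=\sum_e\Delta_eg_i$. For a label $s$ of $e$, let $\nabla_{e,s}f=f|_{\eta_e=s}-f|_{\eta_e=\emptyset}$. Since $e$ is vacant with probability at least $1/2$,

$$\|\Delta_ef\|^2\le\theta\sum_s\|\nabla_{e,s}\Delta_ef\|^2\le2\|\Delta_ef\|^2.\tag{15}$$

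Let $A_{e,s}$ be the event that the wire with label $s$ through $e$ has all its links after $e$ vacant. It has probability at least $1/2$ and depends only on levels greater than $i$. Using (15) twice, and Jensen's inequality to remove $\Delta_e$ from the term in $g$, we get

$$\begin{aligned}\|g_i-g_{i-1}\|^2&\le2\theta\sum_{e,s}\|\mathbf 1_{A_{e,s}}\nabla_{e,s}\Delta_eg_i\|^2\\&\le4\theta\sum_{e,s}\|\mathbf 1_{A_{e,s}}\nabla_{e,s}g\|^2+8r_i.\end{aligned}$$

On $A_{e,s}$, the defect $s$ is removed from $e$, with $a$ unchanged, by flipping $\sigma^p_s$ successively in the cells $p$ of the wire after $e$. This takes at most $2\ell$ steps, and each state on the way has at least half the probability of the first. For fixed $i$, any one step determines the path. So the first term on the right is at most $C\ell\,\mathcal E_\rho(g)$.

We obtain $r_{i-1}\le9r_i+C\ell\,\mathcal E_\rho(g)$, and therefore

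$$\|g-\hat g\|^2\le C\ell\,9^{2\ell}\,\mathcal E_\rho(g)\lesssim\mathcal E_\rho(g).\tag{16}$$

**The wire bits.** Let $\nabla_\omega$ be the increment under a flip of $a_\omega$, so that $\mathcal E_0(\hat g)=\frac14\sum_\omega\|\nabla_\omega\hat g\|^2$. Let $A_\omega$ be the event that all links of $\omega$ are vacant, and put $h=g-\hat g$. Conditioning on the occurrence of $A_\omega$, we have $\hat g=E(g\mid a,A_\omega)-E(h\mid a,A_\omega)$. Since $P(A_\omega)\ge1/2$,

$$\|\nabla_\omega\hat g\|^2\le4\|\mathbf 1_{A_\omega}\nabla_\omega g\|^2+16\,\big\|E\big(h\mid a,(\eta_e)_{e\in\omega}\big)\big\|^2.\tag{17}$$

On $A_\omega$, one flips $a_\omega$ by creating a defect at the start of the wire and pushing it to the end. This takes $2\ell$ steps, through states whose probability is at least $\theta$ times that of the first. Each step belongs to at most two such paths. The first terms of (17) thus sum to at most $C\ell\theta^{-1}\mathcal E_\rho(g)\lesssim n\,\mathcal E_\rho(g)$.

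For the second terms, take the orthogonal Hoeffding decomposition $h=\sum_Jh_J$ in the variables $\eta_e$, with $a$ fixed. Here $J$ runs over the nonempty sets of links, because $E(h\mid a)=0$. The last squared norm in (17) equals $\sum_{J\subset\omega}\|h_J\|^2$. A nonempty set of links lies on at most $n$ wires, so the second terms sum to at most $16n\|h\|^2$.

By (16), $\mathcal E_0(\hat g)\lesssim n\,\mathcal E_\rho(g)$. This proves Lemma 8, and with it Proposition 2 and Theorem 2. □
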